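# On Testing Several Highest Degrees of a Multivariate Polynomial Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper extends Malyutov's maximin designs on the cube from the two highest degrees of a polynomial of degree $d$ to any number $k$ of degrees. We construct exactly maximin designs in every dimension when the squared interaction coefficients enter the norm with weight $1/(1+Cl/d)$, where $l=\lfloor (k-1)/2\rfloor$. The maximin value is then the same as for one factor, and a discount of order $l/d$ is necessary for this. For the Euclidean norm the designs are asymptotically maximin when $k=o(d)$, uniformly in the dimension. We also solve the problem for two rotatable norms: the Fischer norm for all $d$ and $k$, and the tensor norm for all large $d$ and all $k$.

KEYWORDS: maximin design, E-optimality, multivariate polynomial models, Chebyshev polynomials, mixtures of product designs, discrimination.

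## 1. INTRODUCTION

Malyutov [9] studies designs which maximize the least power of the F-test for the $k$ highest degrees of a polynomial of degree $d$ in $n$ factors. His Theorem 4.1 states that, on the cube and for the Euclidean norm of the coefficients, a product of Chebyshev designs is maximin if $k=1$ or $2$. For $k\ge3$ the efficiency of that design tends to zero as $n$ grows (Remark 4.1).

The problem is one of E-optimality for a subsystem of parameters. For $n=1$ it was solved by Pukelsheim and Studden [10]; see also [6]. For the full quadratic model, Dette and Grigoriev [1] proved the optimality of the designs of Galil and Kiefer [5]. Related work treats one factor with degrees differing by two [2], or several factors with determinant criteria [3]. From [10] we take the idea of weighting designs for separate degrees by squared Chebyshev coefficients.

Section 2 reduces the problem, for mixtures of product designs, to inequalities which do not involve $n$. Section 3 constructs the mixtures. Section 4 contains the main theorem, which covers all $n,d,k$ and becomes the optimality statement of [9] when $k\le2$. Section 5 treats rotatable norms. Section 6 shows that our discount of the interactions has the right order.

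For the undiscounted Euclidean norm with $k\ge3$ we obtain an efficiency bound, not an exactly maximin design. The letters $C,c,d_0$ denote positive absolute constants, which may change from line to line and have not been optimized.

## 2. DISCRIMINATION BETWEEN THE MODELS OF DEGREES $d-k$ AND $d$

Let $\eta(x)=\sum_{|\nu|\le d}\theta_\nu x^\nu$, $x\in[-1,1]^n$, be measured with independent standard normal errors. Fix $1\le k\le d+1$, and collect the coefficients with $|\nu|>d-k$ in the vector $\theta_{(1)}$. A design $\varepsilon$ is a probability measure on the cube.

The non-centrality parameter for testing $\theta_{(1)}=0$ is the minimum of $\int\eta^2d\varepsilon$ over the other coefficients. Let $\Delta(\varepsilon)$ be its least value subject to
$$\|\theta_{(1)}\|^2=\sum_{|\nu|>d-k}w_\nu\theta_\nu^2=1 .$$
A design is *maximin* if it maximizes $\Delta$. We write $v_j$ for the common weight of the pure powers $x_i^j$, and $\nu_+$ for the number of positive entries of $\nu$.

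Let $t_j(h)$ be the absolute value of the coefficient of $x^j$ in the Chebyshev polynomial $T_h$. Put
$$l=\lfloor (k-1)/2\rfloor,\qquad S=\sum_{e=0}^{l}v_{d-2e}\,t_{d-2e}(d)^2 .$$
The choice $\eta=T_d(x_1)$ gives $\Delta(\varepsilon)\le1/S$. Hence $\varepsilon$ is maximin, with value $1/S$, as soon as
$$\|\theta_{(1)}\|^2\le S\int\eta^2d\varepsilon\quad\text{for all }\eta. \tag{1}$$

For $j\ge1$ and $h=j+2e$ we use the classical formulas
$$t_j(h)=\frac h{j!}\prod_{i=1}^{j-1}(h+j-2i)=2^{j-1}[z^e]\frac{1+z}{(1-z)^{j+1}}, \tag{2}$$
where $[z^e]$ extracts a coefficient. For $h\ge3$ they give
$$\frac{t_{j+2}(h)}{t_j(h)}=\frac{h^2-j^2}{(j+1)(j+2)},\qquad \frac{t_j(h-2)}{t_j(h)}=\frac{(h-2)(h-j)}{h(h+j-2)}\le\rho_j(h):=\frac{h-j}{h+j}. \tag{3}$$

Put $\tau_a=(-1)^{\lfloor a/2\rfloor}T_a$ and $\tau_\alpha(x)=\prod\tau_{\alpha_i}(x_i)$. Then $\tau_a(\sin u)$ equals $\cos au$ for even $a$ and $\sin au$ for odd $a$. The coefficient of $x^j$ in $\tau_a$ is $(-1)^{\lfloor j/2\rfloor}t_j(a)$.

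The *grid* consists of the points $\cos(i\pi/d)$, $0\le i\le d$. On it, $T_dT_a=T_{d-a}$. The design $\zeta$ has weight $1/(2d)$ at $\pm1$ and $1/d$ at the other grid points. It agrees with the arcsine law $\mu$ on polynomials of degree less than $2d$. Under $\zeta$ the polynomials $\tau_0,\dots,\tau_d$ are orthogonal, with squared norms $1,\frac12,\dots,\frac12,1$.

### 2.1. The lowest degrees

**Lemma 2.1.** *Let $j\in\{0,1,2\}$ and $j\equiv d \pmod 2$. There is a mixture $\varepsilon_j$ of product designs on the grid such that*
$$\sum_{|\nu|=j-1}\theta_\nu^2+\sum_{|\nu|=j}\frac{\nu!}{j!}\theta_\nu^2\le t_j(d)^2\int\eta^2d\varepsilon_j .$$

**Proof.** For $j=0$ take the central point.

By the formula of M. Riesz [11], a trigonometric polynomial $g$ of degree at most $d$ satisfies $g'(0)=d\,E[\sin(dt)g(t)]$. Here $t$ takes the values $(2i-1)\pi/(2d)$, $1\le i\le2d$, with probabilities $(2d\sin(t/2))^{-2}$. Let $t'$ be an independent copy of $t$, and let $\xi,\xi'$ be independent vectors of uniform random signs. Define $\varepsilon_1$ and $\varepsilon_2$ as the laws of $(\sin\xi_it)_i$ and $(\sin(\xi_it+\xi_i't'))_i$.

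Apply the formula to $\eta(\sin u_1,\dots,\sin u_n)$ in the direction $\xi$, and for $j=2$ also in the direction $\xi'$. Square, use Jensen's inequality, and average over the signs. Since $t_1(d)=d$ and $t_2(d)=d^2/2$ in the respective cases, we get the claim without its first sum.

Now split $\eta$ into orthogonal components according to the parity in each variable. Each coefficient of degree $j-1$ lies in its own component, which has degree at most $d-1$ and no terms of degree $j$. Multiply that component by $x_i$, where $i=1$ for the constant term and $x_i$ is the variable concerned for a linear term. The inequality already proved, together with $|x_i|\le1$, supplies the first sum. ∎

Inequalities of the form (1) add up when the designs are mixed in proportion to their constants. It therefore remains to treat the degrees $j$ and $j-1$ for $j$ in the set
$$J=\{d-2e\ge3:\ 0\le e\le l\}=\{d,d-2,\dots,d-2L\},$$
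which we may assume nonempty. Put
$$S_h=\sum_{j\in J}v_jt_j(h)^2,\qquad \Phi(h)=\sum_{j\in J}v_jt_j(d)t_j(h),\qquad \pi_j=\frac{v_jt_j(d)^2}{S_d},$$
$$\phi_j(s)=\frac{t_j(d-2s)}{t_j(d)},\qquad \phi(s)=\sum_{j\in J}\pi_j\phi_j(s)=\frac{\Phi(d-2s)}{S_d}.$$
These sequences are taken to be zero for $s>L$.

### 2.2. Mixtures of product designs

A *mixture* is a random symmetric design $\kappa$ on the grid. It defines the design $\varepsilon=E\kappa^n$ in every dimension.

Put $X_s=\int\tau_{2s}d\kappa$ and assign the weight $s$ to $X_s$. For a polynomial $F$ in $X_1,X_2,\dots$, let $F^0$ be its value when all $X_s=1$, which corresponds to the point mass at $0$. A mixture has the *profile* $\psi$ if
$$E[X_sF]=\psi(s)F^0\quad\text{for all }0\le s\le d/2\text{ and all }F\text{ of weight at most }s.$$
Then $EX_s^2=\psi(s)$, and the Cauchy–Schwarz inequality gives, for the same $F$,
$$EF^2\ge\psi(s)(F^0)^2. \tag{4}$$
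A convex combination of mixtures has the same combination of their profiles as its profile.

Call a polynomial in $M$ variables *admissible* if it has the form
$$q=\sum_s\sum_{|\alpha|=d-2s}c_\alpha\tau_\alpha ,$$
where $c_\alpha$ is a polynomial in $X_1,X_2,\dots$ of weight at most $s$. Let $q_\nu^0$ be the coefficient of $x^\nu$ in $q^0$. With $E_i$ denoting $\kappa$-integration in $x_i$, put
$$V(q)=\int\Big(\prod_{i=1}^M(I-E_i)q\Big)^2d\kappa^M .$$
This quadratic form is the $M$-th tensor power of the variance under $\kappa$. We write $\nu\ge1$ if all entries of $\nu$ are positive.

**Lemma 2.2.** *Let the weights $\bar w_\nu\ge0$ depend only on the multiset of positive entries of $\nu$. Suppose that for $1\le M\le d$ and all admissible $q$,*
$$\sum_{\nu\ge1,\ |\nu|\in J}\bar w_\nu(q^0_\nu)^2\le S_d\,EV(q). \tag{5}$$
*Suppose also that $w_\nu\le\bar w_\nu$ for $|\nu|\in J$, and that $w_\nu\le\bar w_{\nu+1_i}$ for $|\nu|+1\in J$ and $\nu_i>0$, where $1_i$ is a unit vector. Then for every $n$,*
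$$\sum_{|\nu|\ge d-2L-1}w_\nu\theta_\nu^2\le S_d\int\eta^2d\varepsilon .$$

**Proof.** For a set $A$ of factors, let $q_A=\prod_{i\notin A}E_i\eta$. Hoeffding's orthogonal decomposition [7] gives $\int\eta^2d\kappa^n=\sum_AV(q_A)$. The polynomial $q_A^0$ is $\eta$ with the other variables set to zero. Its coefficients with $\nu\ge1$ are therefore the $\theta_\nu$ with support $A$.

Write $q_A=q'+q''$, where the degrees in $q'$ have the parity of $d$ and those in $q''$ the opposite parity. By symmetry, $V(q_A)=V(q')+V(q'')$. Fix $i\in A$. Both $q'$ and $\tilde q=x_i(I-E_i)q''$ are admissible. Moreover $V(\tilde q)\le V(q'')$, and $\tilde q^0_{\nu+1_i}=(q'')^0_\nu$ for $\nu\ge1$. Apply (5) to $q'$ and $\tilde q$, and sum over $A$. ∎

If a mixture has the profile $\psi$ and always $\kappa\ge\beta\zeta$, then $\mathrm{Var}_\kappa\ge\beta\,\mathrm{Var}_\zeta$. Taking tensor powers and using (4), we get
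$$EV(q)\ge(\beta/2)^M\sum_s\psi(s)\sum_{\alpha\ge1,\ |\alpha|=d-2s}(c_\alpha^0)^2. \tag{6}$$

## 3. ONE-DIMENSIONAL MIXTURES

We build mixtures with prescribed profiles from random walk polynomials [8]. Let $0\le b<d/2$ and $\sigma_1,\dots,\sigma_b>0$. Put $\sigma_0=0$, $R_0=1$, $R_s=\sigma_1\cdots\sigma_s$, and
$$P_0=1,\qquad P_1=y,\qquad P_{s+1}=(1+\sigma_s)yP_s-\sigma_sP_{s-1}.$$
Then $P_s(1)=1$, and $|P_s(y)|\ge1$ for real $|y|\ge1$.

By Favard's theorem and Gauss quadrature (see [12] for the latter), $P_{b+1}$ has $b+1$ simple zeros in $(-1,1)$. The polynomials $P_0,\dots,P_b$ are orthogonal on these zeros with respect to the weights
$$\lambda(y)=\Big(\sum_{s\le b}(1+\sigma_s)P_s(y)^2/R_s\Big)^{-1}.$$
Choose a zero $y$ with probability proportional to $\lambda(y)/(1-y)$, and put
$$\kappa=f\zeta,\qquad f=1+2\sum_{s=1}^bP_s(y)\tau_{2s}. \tag{7}$$

**Lemma 3.1.** *If $f\ge0$ for every zero $y$, then (7) is a mixture with the profile $\psi(s)=\sum_{e=s}^bR_e\big/\sum_{e=0}^bR_e$.*

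**Proof.** We have $X_s=P_s(y)$ for $s\le b$, and $X_s=0$ for $b<s\le d/2$. A polynomial $F$ of weight at most $s\le b$ becomes a polynomial $F(y)$ of degree at most $s$, with $F(1)=F^0$. Since $P_s$ is $\lambda$-orthogonal to $(F(y)-F(1))/(1-y)$, we get $E[P_sF]=F^0EP_s$.

Put $\psi(s)=EP_s$. Taking $F=y$ and using the recurrence gives $\psi(s)-\psi(s+1)=\sigma_s(\psi(s-1)-\psi(s))$ for $1\le s\le b$. Together with $\psi(0)=1$ and $\psi(b+1)=0$, this determines $\psi$. ∎

Denote by $B_b(r)$ the construction (7) with all $\sigma_s=r$, and by $\psi_b$ its profile. In particular, $B_0(r)=\zeta$. With $x=\sin u$ and $z=e^{2iu}$, introduce the Bernstein–Szegő weight [12]
$$g_y=\frac{(1-r^2)(1-y^2)}{|D|^2},\qquad D=1-(1+r)yz+rz^2 .$$

**Lemma 3.2.**

(1) *For $B_b(r)$ we have $f\ge1/30$ if $r=1/4$, $f\ge0.45$ if $r=1/32$, and $f\ge10/21$ if $r=1/36$. If $r=1/32$ and $b\ge1$, then also $|y|<0.343$ and $f\ge0.98g_y$.*

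(2) *Let $\psi(s)=0$ for $s>L$, and let $0\le(1+1/r)\psi(s+1)\le\psi(s)$ for all $s$. Then $\psi=\sum_{b\le L}\gamma_b\psi_b$, where*
$$\gamma_b\psi_b(b)=\psi(b)-(1+1/r)\psi(b+1)+\psi(b+2)/r\ge0 .$$

**Proof.** (1) For $b=0$ we have $f=1$, so let $b\ge1$. If $y\ge2\sqrt r/(1+r)$, induction gives $P_{s+1}\ge\sqrt rP_s>0$. By symmetry, every zero satisfies $|y|<2\sqrt r/(1+r)$.

The recurrence and $P_{b+1}(y)=0$ give $D\sum_{s\le b}P_sz^s=1-ryz+rP_bz^{b+2}$. Hence
$$f=g_y+2rP_b\,\mathrm{Re}\,(z^{b+2}/D).$$
The expression $P_{s+1}^2-(1+r)yP_sP_{s+1}+rP_s^2$ equals $r(1-y^2)$ at $s=0$ and is multiplied by $r$ at each step. So $P_b^2=r^b(1-y^2)$. Since $|D|\le(1+r)(1+|y|)$, we obtain
$$\Big|\frac f{g_y}-1\Big|\le\frac{2r^{1+b/2}}{1-r}\sqrt{\frac{1+|y|}{1-|y|}}\le\frac{2r^{1+b/2}}{(1-\sqrt r)^2},\qquad g_y\ge\frac{1-r}{1+r}\Big(\frac{1-\sqrt r}{1+\sqrt r}\Big)^2 .$$
These bounds cover all cases except $r=1/4$, $b=1$. In that case $f\ge1-2/\sqrt5>1/30$.

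(2) We have $\psi_b(s)-\psi_b(s+1)=r^{s-b}\psi_b(b)$ for $s\le b$. A telescoping sum shows that $\psi$ and $\sum\gamma_b\psi_b$ have the same first differences. ∎

Denote by $K_b$ the construction (7) with $\sigma_s=(b+1-s)/(b+3-s)$. Its densities are kernels of the Fejér–Korovkin type.

**Lemma 3.3.** *$K_b$ is a mixture with the profile $\chi_b(s)=\binom{b-s+3}3/\binom{b+3}3$, $s\le b$. For $j=d-2e\ge3$, the sequence $\phi_j$ is a convex combination $\sum_{b\le e}W_{jb}\chi_b$. Here $W_{je}>0$, and $W_{j,e-1}>0$ if $e\ge1$.*

**Proof.** Let $N=b+2$ and $\vartheta=\pi p/N$, where $1\le p\le N-1$. The numbers
$$\frac2N\sum_{a=1}^{N-1-s}\sin a\vartheta\,\sin(a+s)\vartheta=\frac{(N-s)\cos s\vartheta+\cot\vartheta\sin s\vartheta}N$$
satisfy the recurrence and the initial conditions of $P_s(\cos\vartheta)$. They vanish at $s=b+1$. So the points $\cos\vartheta$ are the zeros of $P_{b+1}$, and
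$$f=\frac2N\Big|\sum_{a=1}^{N-1}z^a\sin a\vartheta\Big|^2\ge0 .$$
Lemma 3.1 gives the profile. Finally, (2) yields
$$t_j(d-2s)=2^{j-1}\sum_{b=s}^e\binom{b-s+3}3\,[z^{e-b}]\frac{1+z}{(1-z)^{j-3}},$$
which proves the second assertion. ∎

Next we consider (5) for $M=1$, with $\bar w_j=v_j$, for a mixture with the profile $\phi$. Let $q=\sum_sc_s\tau_{d-2s}$. Subtracting $\int q\,d\kappa$ preserves admissibility and both sides of (5), so we may assume that this integral vanishes.

On the grid put $g=\tau_dq=\sum c_s\tau_{2s}$, and let $U_j=\sum c_s^0\phi_j(s)$. Then
$$V(q)=\int g^2d\kappa,\qquad q_j^0=\pm t_j(d)U_j,\qquad E\int g\,d\kappa=\sum\pi_jU_j=:\bar U .$$
Thus (5) for $M=1$ is equivalent to
$$\mathrm{Var}_\pi U_j\le E\int(g-\bar U)^2d\kappa. \tag{8}$$
Define
$$\Gamma=\sum_{s=1}^L\frac{\mathrm{Var}_\pi\phi_j(s)}{\phi(s)}\le\sum_{s=1}^L\frac{S_{d-2s}}{\Phi(d-2s)} .$$

**Lemma 3.4.** *If a mixture has the profile $\phi$, always $\kappa\ge\beta\zeta$, and $\Gamma\le\beta/2$, then (8) holds.*

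**Proof.** Let $Z=\sum_{s=1}^L\phi(s)(c_s^0)^2$. By Cauchy–Schwarz, the left side of (8) is at most $\Gamma Z$. By orthogonality and (4), the right side is at least $\beta Z/2$. ∎

## 4. MULTIDIMENSIONAL REGRESSION ON A CUBE

In this section $v_j=1$. For $0<\omega\le1$ put
$$\|\theta_{(1)}\|_\omega^2=\sum_{\nu_+\le1}\theta_\nu^2+\omega\sum_{\nu_+\ge2}\theta_\nu^2 ,$$
both sums being over $|\nu|>d-k$. The Euclidean norm of [9, Theorem 4.1] is the case $\omega=1$.

**Theorem 4.1.** *For every $d$ and $1\le k\le d+1$ there is a finite mixture $\kappa$ with the following properties.*

(1) *For every $n$ and every $\omega\le(1+Cl/d)^{-1}$, the design $E\kappa^n$ is maximin for $\|\cdot\|_\omega$, with the value*
$$\frac1S=\Big(\sum_{e=0}^l t_{d-2e}(d)^2\Big)^{-1}.$$

(2) *For the Euclidean norm, the efficiency of this design is at least $(1+Cl/d)^{-1}$ for every $n$.*

(3) *The order $l/d$ in (1) is sharp. If $d\ge d_0$, $k\ge3$ and $\omega>1-cl/d$, then the maximin value is less than $1/S$ for all large $n$.*

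Item (2) follows from (1), because $\omega\|\theta_{(1)}\|_1^2\le\|\theta_{(1)}\|_\omega^2$ and no design exceeds $1/S$. Item (3) is proved in Section 6.

For item (1) we need a bound on the interactions which is uniform in their order $M$. Let $r=1/32$, $\tau_{-1}=-\tau_1$, and
$$p_0=1,\quad p_1=\tau_1,\quad p_2=\tau_2-y,\quad p_a=\tau_a-(1+r)y\tau_{a-2}+r\tau_{a-4}\quad(a\ge3).$$

**Lemma 4.1.** *For $d\ge d_0$ and $b\ge1$, every design $\kappa$ occurring in $B_b(1/32)$ satisfies*
$$\mathrm{Var}_\kappa\Big(\sum_{a<d}c_ap_a\Big)\ge0.32\sum_{1\le a\le d/2}c_a^2+c\sum_{d/2<a<d}c_a^2 .$$

**Proof.** For $a\ge3$, $p_a$ is the real or imaginary part of $e^{iau}\bar D$, and $D$ has no zeros in the closed unit disc. Direct integration shows that the $p_a$ are orthogonal under $g_y\mu$. Their squared norms for $a=1$, $a=2$ and $a\ge3$ are
$$\frac{1-y}2,\qquad\frac{(1-r)(1-y^2)}2,\qquad\frac{(1-r^2)(1-y^2)}2 .$$
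All of these exceed $0.328$.

Split $q=\sum c_ap_a$ as $q_1+q_2$, where $q_1$ contains the terms with $a\le d/2$. Uniformly in $|y|\le0.343$, we have $c\le g_y\le C$, and $g_y$ is within $o(1)$ of a polynomial of degree at most $d/2$. Since $\zeta$ and $\mu$ agree below degree $2d$,
$$\int q^2g_yd\zeta=\int q_1^2g_yd\mu+\int q_2^2g_yd\zeta+o(1)\int(q_1^2+q_2^2)d\mu .$$
The middle term on the right is at least $c\int q_2^2g_yd\mu$. Use $f\ge0.98g_y$ and minimize over $c_0$. ∎

Put
$$\Lambda_M(h)=2^{2-M}\sum_{j\in J,\ M\le j\le h}t_j(h)^2\big(1+\rho_j(h)\big)^M .$$

**Lemma 4.2.** *Let $d\ge d_0$. Suppose that a mixture contains $B_s(1/32)$ with the weight $a_s/\psi_s(s)>0$ for each $0\le s\le L$. Then for $M\ge2$ and admissible $q$,*
$$\sum_{\nu\ge1,\ |\nu|\in J}(q^0_\nu)^2\le\Omega_M\,EV(q),\qquad \Omega_M=\frac{\Lambda_M(d)}{a_0}+\frac C{0.64^M}\sum_{s=1}^L\frac{\Lambda_M(d-2s)}{a_s}.$$

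**Proof.** Substitute $X_a=P_a(y)$ for all $a$, and expand $q=\sum\tilde c_\alpha(y)\prod p_{\alpha_i}(x_i)$. For $|\alpha|=d-2s$, the polynomial $\tilde c_\alpha$ has degree at most $s$ and uses only $X_1,\dots,X_s$. It is therefore the actual coefficient of $q$ on $B_s(1/32)$. Let $Z_s$ be the sum of $\tilde c_\alpha(1)^2$ over $\alpha\ge1$ with $|\alpha|=d-2s$.

If $\alpha\ge1$, all its entries are less than $d$, and at most one exceeds $d/2$. Use $B_0=\zeta$ for $s=0$. For $s\ge1$, use the tensor power of Lemma 4.1 and (4) on $B_s$. This gives
$$EV(q)\ge2^{-M}a_0Z_0+c\,0.32^M\sum_{s=1}^La_sZ_s. \tag{9}$$

At $y=1$ we have $p_a=(\tau_a-\tau_{a-2})-r(\tau_{a-2}-\tau_{a-4})$ for $a\ge3$. By (2), for all $j\ge1$ and $e\ge0$,
$$\big|[x^j]p_{j+2e}\big|\le2^{j-1}[z^e]\frac{1+z}{(1-z)^j}\le2^{j-1}\binom{j+e}e .$$
Consider the matrix which takes the $\tilde c_\alpha(1)$ with $|\alpha|=h=j+2e$ to their contributions to the $q^0_\nu$ with $\nu\ge1$, $|\nu|=j$. Since $\rho_j(h)=e/(j+e)$, its absolute row sums are at most
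$$2^{j-M}[z^e]\frac{(1+z)^M}{(1-z)^{j+1}}\le2^{j-M}\binom{j+e}e\big(1+\rho_j(h)\big)^M .$$
Its absolute column sums are at most
$$2^{j-M}\sum_{e_1+\dots+e_M=e}\ \prod_i\binom{\alpha_i-e_i}{e_i}\le2^{j-M}\binom{h-e}e .$$
Indeed, $\binom{a-e}e$ counts the matchings with $e$ edges in a path on $a$ vertices, and joining paths end to end only adds matchings.

The squared norm of a matrix is at most the product of these two bounds (Schur's test). By (2), it is at most $4^{1-M}t_j(h)^2(1+\rho_j(h))^M$. Summing over $j$ and applying the triangle inequality in $s$, we obtain
$$\Big(\sum_{\nu\ge1,\ |\nu|\in J}(q^0_\nu)^2\Big)^{1/2}\le\sum_{s=0}^L\big(2^{-M}\Lambda_M(d-2s)Z_s\big)^{1/2}.$$
Cauchy–Schwarz and (9) finish the proof. ∎

**Proof of Theorem 4.1(1).** For $l=0$ take $\kappa=\zeta$, as in [9]. By orthogonality, the estimates of the tested coefficients are uncorrelated. Their variances are $4^{d-1}$ for $x_i^d$ and $4^{|\nu|}2^{-\nu_+}\le4^{d-1}$ otherwise, which gives (1).

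For $l\ge1$ we verify (5) and apply Lemmas 2.1 and 2.2. In Case 1 below, Lemma 2.1 is not needed. In Cases 2 and 3 the ratio $l/d$ is bounded below, so it suffices to obtain (5) with some absolute $\omega\in(0,1/2]$.

*Case 1: $d\ge d_0$ and $l\le d/100$.* Put $\rho=l/(d-l)\le1/99$. By (3), $\phi_j(s+1)\le\rho\phi_j(s)$, and hence $S_{d-2s}\le\rho^s\Phi(d-2s)$.

Lemma 3.2(2) gives a combination of the $B_s(1/32)$ with the profile $\phi$ and with $a_s\ge(1-33\rho)\phi(s)$. Since $\Gamma\le1/98$, Lemma 3.4 settles $M=1$. For $M\ge2$ we have $\Lambda_M(h)\le4((1+\rho)/2)^MS_h$. Therefore
$$\frac{\Omega_M}{S_d}\le\frac{4((1+\rho)/2)^M}{1-33\rho}+C\rho\le1+\frac{Cl}d. \tag{10}$$

*Case 2: $d\ge d_0$ and $l>d/100$.* We use Lemma A1.1 of the appendix. Put
$$G_s=\min(s+1,d-2s)^2,\qquad a_s=\delta G_sS_{d-2s}/S_d ,$$
and include $B_s(1/32)$ with the weight $a_s/\psi_s(s)$ for $0\le s\le L$. By items (2) and (3) of that lemma, the contribution $\phi'$ of these components to the profile satisfies
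$$\phi'(s)\le2\sum_{e=0}^{L-s}32^ea_{s+e}\le Ca_s\sum_{e\ge0}(1+e)^2(32/33)^e\le C\delta\phi(s).$$
Fix an absolute $\delta>0$ such that $\phi'\le\phi/10$.

By item (4), the remainder $\phi''=\phi-\phi'$ satisfies $5\phi''(s+1)\le\phi''(s)$. Lemma 3.2(2) realizes it by the $B_b(1/4)$. The whole mixture has the profile $\phi$, and always $\kappa\ge\zeta/30$.

Item (5) and Lemma 3.4 settle $M=1$. For $M\ge2$, item (1) and $5/8<0.64$ give $\Omega_M\le CS_d\sum_s1/G_s\le CS_d$.

*Case 3: $d<d_0$.* With the weights of Lemma 3.3, put $W_b=\sum_j\pi_jW_{jb}>0$ for $0\le b\le L$. For real $z_b$ and $\bar z=\sum W_bz_b$ we have
$$\mathrm{Var}_\pi\Big(\sum_bW_{jb}z_b\Big)\le\gamma\sum_bW_b(z_b-\bar z)^2$$
with some $\gamma=\gamma(d,k)\in(0,1)$. Indeed, Jensen's inequality gives this with $\gamma=1$, and equality forces $z_e=z_{e-1}$ for all $e$. Compactness then gives $\gamma<1$.

Let $\psi_L$ be the profile of $B_L(1/4)$. The $\chi_b$ form a basis, so for small $\delta>0$ we have $\phi-\delta\psi_L=\sum W_b'\chi_b$ with $W_b'\ge\gamma W_b$. Take the mixture $\delta B_L(1/4)+\sum W_b'K_b$, which has the profile $\phi$.

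Under $K_b$ the mean of $g$ is $z_b=\sum_sc_s^0\chi_b(s)$. Also $U_j=\sum_bW_{jb}z_b$ and $\bar U=\bar z$. The right side of (8) is at least $\sum W_b'(z_b-\bar z)^2$, so (8) holds.

For $M\ge2$, apply (6) to the component $B_L(1/4)$. It controls every $c^0_\alpha$ on which the left side of (5) depends. Thus (5) holds with some $\omega>0$. Only finitely many triples $(d,k,M)$ occur in this case. ∎

**Remark 4.1.** For $k\ge3$, the polynomial $T_{d-2}(x_1)\sum_{i\ge2}T_2(x_i)$ shows that $\Delta(\zeta^n)\le1/(n-1)$. The value of our design does not depend on $n$.

**Remark 4.2.** If $l/d$ is sufficiently small, (10) gives $\Omega_M\le S_d$ for $M\ge3$. Then only the interactions of exactly two factors need a discount.

## 5. ROTATABLE NORMS

The *Fischer norm* has the weights $w_\nu=\nu!$. The *tensor norm* has $w_\nu=\nu!/|\nu|!$; it is the Euclidean norm of the symmetric coefficient arrays in the Kronecker representation of the model [4]. Both norms are invariant under rotations of the factors.

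**Theorem 5.1.** *For every $n$ and $1\le k\le d+1$, a design $E\kappa^n$, with $\kappa$ independent of $n$, is maximin on the cube:*

(1) *for the Fischer norm and every $d$, with the value $\big(\sum_{j>d-k}j!\,t_j(d)^2\big)^{-1}$;*

(2) *for the tensor norm and $d\ge d_0$, with the value $\big(\sum_{j>d-k}t_j(d)^2\big)^{-1}$.*

**Proof.** (1) By Lemmas 2.1 and 2.2, it suffices to prove (5) with $\bar w_\nu=\nu!$.

If $L=0$, take $\kappa=\zeta$. Then $\Gamma=0$, and for $M\ge2$ we have $\nu!(q_\nu^0)^2\le d!\,4^{d-M}c_\nu^2\le S_d2^{-M}c_\nu^2$. So (6) suffices.

Let $L\ge1$, so that $d\ge2L+3\ge5$. Compare the term $j$ of $\Phi(h-2)$ with the term $j+2$ of $\Phi(h)$. By (2) and (3), their ratio is at most $1/(4(d^2-j^2))\le1/64$. Hence $\phi(s+1)\le\phi(s)/64$. Lemma 3.2 gives a combination of the $B_b(1/36)$ with the profile $\phi$, with $\beta=10/21$ and $\gamma_0\ge27/64$.

For $h=d-2s\in J$ put $N_s=2^{1-h}t_h(d)$. Then $\Phi(h)\ge h!\,4^{h-1}N_s$. For $s\ge1$ we have $N_s=\frac ds\binom{h+s-1}h\ge d(s+1)(s+2)/6$, and so
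$$\sum_{s=1}^L\frac1{N_s}\le\frac{3L}{(2L+3)(L+2)}\le\frac3{14}.$$

Put $\lambda=\sqrt{3/32}$. For $j=a-2e\ge1$ and $e\ge1$, formula (3) gives
$$\frac{j!\,t_j(a)^2}{(j+2)!\,t_{j+2}(a)^2}=\frac{(j+1)(j+2)}{16e^2(a-e)^2}\le\frac{\lambda^2}{e^2}.$$
Consequently,
$$\sqrt{j!}\,t_j(a)\le\sqrt{a!}\,2^{a-1}\lambda^e/e!\,. \tag{11}$$
Thus $S_h\le1.1\,h!\,4^{h-1}$ and $\Gamma\le1.1\cdot3/14<5/21=\beta/2$. Lemma 3.4 settles $M=1$.

Let $M\ge2$. For fixed $e=\sum e_i$, the matrix with the entries $\prod\lambda^{e_i}/e_i!$ has row and column sums at most $(M\lambda)^e/e!$. The squares of these bounds sum to at most $\cosh^2M\lambda$. Also $\alpha!\le h!/(h(M-1)!)$ for $\alpha\ge1$, $|\alpha|=h$. By (11) and Schur's test, the map from the $c^0_\alpha$ with $|\alpha|=h$ to their contributions to $(\sqrt{\nu!}\,q^0_\nu)$ has squared norm at most
$$\frac{h!\,4^{h-M}\cosh^2M\lambda}{h\,(M-1)!}.$$

In the term $s=0$ of (6), the factor $\beta^M$ may be replaced by $\gamma_0+(1-\gamma_0)\beta^M\ge0.55\beta^{M-2}$. By Cauchy–Schwarz, the left side of (5) is at most its right side multiplied by
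$$\frac{\cosh^2M\lambda}{(2\beta)^{M-2}(M-1)!}\Big(\frac1{0.55\,d}+\frac1{3\beta^2}\cdot\frac3{14}\Big).$$
The first factor is less than $1.43$ at $M=2$. It decreases in $M$, because $\exp(2\lambda)<4\beta$. The second factor is less than $0.68$. The product is less than $1$, which proves (5).

(2) Take the mixture of Theorem 4.1. The case $l=0$ is immediate, since $w_\nu\le1$. Otherwise put $\bar w_\nu=1$ for pure powers and $\bar w_\nu=1/(|\nu|-1)$ for interactions. These weights satisfy the comparisons required in Lemma 2.2, and the case $M=1$ has already been proved.

For $M\ge2$ we know that $\Omega_M\le CS_d$. So for some absolute $j_0$, the degrees above $j_0$ contribute at most $\frac12S_dEV(q)$ to the left side of (5).

The remaining degrees occur only if $M\le j_0$. Since $t_j(h)\le h^j$, the map from the $c^0_\alpha$ with $|\alpha|=h$ to these coefficients has squared norm at most $Ch^{3j_0}$. By (6) with $\beta=1/30$, their contribution is at most
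$$CS_dEV(q)\sum_{h\in J}\frac{h^{3j_0}}{\Phi(h)}.$$
Lemma A1.1(3) gives $\Phi(h)\ge4^{h-1}d/h$. The sum is therefore $O(1/d)$, and (5) holds for large $d$. ∎

**Remark 5.1.** For $k=3$ or $4$ and $d\ge5$, the Fischer design has three components. With $y=1/\sqrt{37}$ and $p=37/(17d-16)$, it gives the weight $1-p$ to $\zeta^n$ and the weights $p(1\pm y)/2$ to $((1\pm2y\tau_2)\zeta)^n$.

## 6. NECESSITY OF THE DISCOUNT

**Proof of Theorem 4.1(3).** Let $d$ be large and $l\ge1$. In this section $\pi_j$ and $\phi$ include the tested degrees below $3$, which changes them by $O(d^44^{-d})$.

By (3), $\phi_j(1)\ge c(d-j)/d$, and $\pi_{d-2e}$ increases with $e$ for $e\le\min(l,0.14d)$. Together with Lemma A1.1(4), this gives
$$\phi(1)\ge cl/d,\qquad\sum_{s\ge1}\sqrt{\phi(s)}\le C\sqrt{\phi(1)}. \tag{12}$$

Suppose that (1) is attainable for arbitrarily large $n$. It is preserved by taking marginals, by averaging over permutations and sign changes, and by limits. De Finetti's theorem therefore gives a random symmetric $\kappa$ such that $\varepsilon=E\kappa^n$ satisfies (1) for every $n$.

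For $\eta=T_d(x_1)$, inequality (1) forces $\kappa$ onto the grid and becomes an equality. So this polynomial lies in the kernel of the nonnegative form defined by (1):
$$\int T_d(x_1)\eta\,d\varepsilon=\langle T_d(x_1),\eta\rangle\quad\text{for all }\eta. \tag{13}$$
Here $\langle\cdot,\cdot\rangle$ is the Euclidean product of the tested coefficients, divided by $S$. Taking $\eta=\tau_{d-2s}(x_1)\prod_{i\ge2}\tau_{2a_i}(x_i)$ with $\sum a_i\le s$ shows that $\kappa$ has the profile $\phi$.

Write $x,y$ for the first two factors. Let $W=(x^2-1)T_d'/d$, and consider the divided difference (cf. [13])
$$Q(x,y)=\frac{W(x)-W(y)}{x-y}=\sum_{a=0}^dn_aT_a(x)T_{d-a}(y),$$
where $n_0=n_d=1$ and the other $n_a$ equal $2$. On the grid, $Q$ vanishes off the diagonal. On the diagonal it equals $dT_d(x)$, doubled at $\pm1$.

Since $W'=dT_d+xT_d'/d$, each of the $j+1$ coefficients of degree $j$ in $Q$ equals $A_j[x^j]T_d$, where $A_j=(d+j/d)/(j+1)$. Put $A=\sum\pi_jA_j$. By (A1) of the appendix, the degrees $j<0.7d$ have exponentially small $\pi$-probability. Hence $1\le A\le1.5$ and
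$$\langle Q,Q\rangle=\sum\pi_j(d+j/d)A_j\ge dA+1-o(1).$$

By (13),
$$\int Q^2d\varepsilon=dA+EY^2,\qquad Y=d\,\kappa(\{\pm1\})=\sum_{s\le d/2}(-1)^sn_{2s}X_s .$$
We have $EX_sX_{s'}=\phi(\max(s,s'))$, and the partial sums of $(-1)^sn_{2s}$ lie in $[-1,1]$. Summation by parts gives $EY^2\le1$.

Now perturb $Q$ by
$$H(x,y)=\sum_{a=0}^{d-3}\big(2T_a(x)T_{d-2-a}(y)-T_{|d-2-2a|}(x)\big).$$
Since $H(x,x)=(d-2)T_{d-2}(x)$,
$$\langle Q,H\rangle=-(d-2)\sum\pi_jA_j\phi_j(1)\ge-1.5\,d\phi(1).$$
On the grid, $QH=(d-2)T_2(x)\sum n_aT_a(x)T_a(y)$. Therefore
$$E\Big[X_1\int QH\,d\kappa^2\Big]=-\frac{d-2}2\sum_{s\le d/2}n_{2s}E\big[X_1X_s(X_{s+1}+X_{|s-1|})\big]\le-1.9\,d\phi(1).$$
To see the inequality, note that the last term of the sum is exponentially small. The profile shows that all other terms are nonnegative, and that the first two total at least $4\phi(1)$.

The Chebyshev coefficients of $H$ have sum of squares $O(d)$. The Gram matrix of $T_0,\dots,T_d$ under $\kappa$ has absolute row sums at most $C\sum_{s\le d/2}|X_s|$. Using $|X_1|\le1$, $EX_s^2=\phi(s)$ and (12), we get
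$$E\Big[X_1^2\int H^2d\kappa^2\Big]\le Cd\,E\Big(|X_1|+\sum_{1\le s\le d/2}|X_s|\Big)^2\le Cd\phi(1).$$

Apply (1) to
$$\eta=Q+tH\cdot\frac1{n-2}\sum_{i=3}^n\tau_2(x_i),$$
whose terms in $x,y$ alone form $Q+tH$. As $n\to\infty$, the average tends to $X_1$. For $t>0$ we obtain
$$\omega\big(dA+1-o(1)-3td\phi(1)\big)\le dA+1-(3.8t-Ct^2)\,d\phi(1).$$
Fix a small absolute $t$. Since $d\phi(1)\ge cl\ge c$, it follows that $\omega\le1-cl/d$ for large $d$. ∎

## REFERENCES

1. Dette H., Grigoriev Yu. E-optimal designs for second-order response surface models. *Ann. Statist.*, **42**, 2014, 1635–1656.
2. Dette H., Melas V.B., Shpilev P. Robust T-optimal discriminating designs. *Ann. Statist.*, **41**, 2013, 1693–1715.
3. Dette H., Röder I. Optimal discrimination designs for multifactor experiments. *Ann. Statist.*, **25**, 1997, 1161–1175.
4. Draper N.R., Gaffke N., Pukelsheim F. First and second order rotatability of experimental designs, moment matrices, and information surfaces. *Metrika*, **38**, 1991, 129–161.
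5. Galil Z., Kiefer J. Comparison of design for quadratic regression on cubes. *J. Statist. Plann. Inference*, **1**, 1977, 121–132.
6. Heiligers B. E-optimal designs in weighted polynomial regression. *Ann. Statist.*, **22**, 1994, 917–929.
7. Hoeffding W. A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.*, **19**, 1948, 293–325.
8. Karlin S., McGregor J. Random walks. *Illinois J. Math.*, **3**, 1959, 66–81.
9. Malyutov M. On testing degree of a multivariate polynomial regression. *Information Processes*, **16**, No. 3, 2016, 247–259.
10. Pukelsheim F., Studden W.J. E-optimal designs for polynomial regression. *Ann. Statist.*, **21**, 1993, 402–415.
11. Riesz M. Eine trigonometrische Interpolationsformel und einige Ungleichungen für Polynome. *Jahresber. Deutsch. Math.-Verein.*, **23**, 1914, 354–368.
12. Szegő G. *Orthogonal Polynomials*, 4th ed. Providence: Amer. Math. Soc., 1975.
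13. Xu Y. Christoffel functions and Fourier series for multivariate orthogonal polynomials. *J. Approx. Theory*, **82**, 1995, 205–239.

## A1. COEFFICIENTS OF THE CHEBYSHEV POLYNOMIALS

Let $v_j=1$, $m=\min J$ and $h=d-2s\in J$. Consider the probabilities $t_j(h)^2/S_h$ on $J$. Fix $\delta>0$ and let $h$ be large. By (3), these probabilities grow geometrically for $j\le(2^{-1/2}-\delta)h$ and decay geometrically for $j\ge(2^{-1/2}+\delta)h$. Hence, for each $\delta>0$ and uniformly in $m$,
$$\Pr\big\{|j/h-\max(m/h,2^{-1/2})|>\delta\big\}\ \text{ is exponentially small in }h. \tag{A1}$$
For $j\ge h/\sqrt2$ we have $\rho_j(h)\le3-2\sqrt2$. This number is less than $0.18$, and its square is less than $1/33$.

**Lemma A1.1.** *With $G_s=\min(s+1,h)^2$, the following hold.*

(1) $\Lambda_M(h)\le C(5/8)^MS_h$.

(2) $S_{h-2e}\le C\,33^{-e}S_h$.

(3) $\Phi(h)\ge(d/h)S_h$ *and* $\Phi(h)\ge cG_sS_h$.

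(4) $\phi(s+1)\le0.18\,\phi(s)$ *for $d\ge d_0$.*

(5) $\Gamma\to0$ *as $d\to\infty$, uniformly over $l>d/100$.*

**Proof.** (1) For bounded $h$ the claim is trivial, since only $M\le h$ matters. For $j\ge0.6h$ we have $1+\rho_j(h)\le5/4$. For $M\le j<0.6h$ and large $h$, passing from $j$ to $j+2$ multiplies the term of $\Lambda_M(h)$ by at least
$$\big(16/9-o(1)\big)^2\exp\big(-2M/(h+j)\big)\ge\big(16/9-o(1)\big)^2\exp(-3/4)>1.4 .$$
These terms therefore total at most a constant times the first term with $j\ge0.6h$.

(2) By (3), $S_{h-2}/S_h$ is at most the mean of $\rho_j(h)^2$. This mean never exceeds $1$, and by (A1) it is below $1/33$ for large $h$.

(3) By (2) and (3), the ratio $t_j(d)/t_j(h)$ is nondecreasing in $j$ and is at least $(d/h)^j$. This gives the first bound. The event $j\ge h/2$ has probability at least $c$, so
$$\Phi(h)/S_h\ge c(1+2s/h)^{h/2}\ge c\,2^{\min(s,h/2)}\ge cG_s .$$

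(4) The ratio $\Phi(h-2)/\Phi(h)$ is at most the mean of $\rho_j(h)$ with weights proportional to $t_j(d)t_j(h)$. Since $t_j(d)/t_j(h)$ is nondecreasing and $\rho_j(h)$ is decreasing in $j$, this is at most the mean with the weights $t_j(h)^2/S_h$. By (A1), that mean is below $0.18$ for large $h$. For bounded $h$, formula (2) gives $\Phi(h-2)/\Phi(h)=O(d^{-2})$.

(5) By item (3), the term $s$ of $\Gamma$ is at most $\min(C/G_s,h/d)$. So the terms with both $s$ and $h$ large have a uniformly small sum, and those with bounded $h$ tend to zero.

It remains to consider a fixed $s$. By formula (3), $\phi_j(s)=\rho_j(d)^s+O(1/d)$ uniformly in $j$. By (A1), $\rho_j(d)$ concentrates under $\pi$ near a number which is bounded below, because $l>d/100$. Thus $\mathrm{Var}_\pi\phi_j(s)\to0$, while $\phi(s)$ stays bounded away from zero. ∎
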